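\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{A Path Transfer Method: Stochastic Approximation Follows Its SDE\\ for All Time under the Robbins--Monro Condition}
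\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that a stochastic approximation can be coupled with a single solution of its associated stochastic differential equation (SDE) over an infinite horizon. From iteration $m$ onward, and while the iterates stay in a given compact set, the two paths remain within $\alpha_n^\beta$ of each other, except with probability $O((\sum_{n\ge m}\alpha_n^2)^{1/2})$. Here $\alpha_n$ is the stepsize and $\beta>1/2$, so the error is below the scale of the random fluctuations. No convexity, contraction or Lyapunov function is required. The noise must be controllable, but it may be discrete, Markovian, or degenerate as in momentum methods. Consequently, when $\sum_n\alpha_n^2<\infty$, bounded trajectories inherit every almost sure asymptotic property of the SDE that is insensitive to this error. An example shows that square summability cannot be weakened.
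\end{abstract}
\noindent\textbf{Keywords:} Stochastic Approximation, Stochastic Differential Equations, Strong Approximation

\section{Introduction}

A stochastic gradient method is often studied by replacing it with a diffusion. The usual justification is valid on bounded time intervals, whereas most questions about the method concern its limiting behaviour. We ask whether the diffusion describes the entire future of the algorithm.

Take a recursion
\[
X_{n+1}=X_n+\alpha_n\{b(X_n)+\sigma(X_n)\xi_{n+1}\},
\]
in which $\xi_{n+1}$ has conditional mean zero and conditional covariance $I$. Put $t_n=\sum_{k<n}\alpha_k$, and let $\alpha(t)=\alpha_n$ on $[t_n,t_{n+1})$. Its diffusion model is
\[
dZ_t=b(Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(Z_t)\,dB_t.
\]
\citet{walton} transfers one kind of information from $Z$ to $X$. A generator inequality $\mathcal L_tV\le-\lambda(t)V+g(t)$ bounds $\E V(Z_t)$, and the same bound holds for $\E V(X_n)$ after $C\alpha$ is added to $g$. That argument restarts the diffusion on every window and uses the Lyapunov inequality to propagate the errors.

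We show that one restart is enough, whatever the stability properties of the drift. Under Assumption~\ref{ass}, the SDE started from $(t_m,X_m)$ can be coupled with the iterates so that, up to their exit from a compact set,
\[
\textrm{Path bound:}\qquad
\PP\bigl(|X_n-Z_{t_n}|>\alpha_n^\beta\text{ for some }n\ge m\bigr)
\le C\Bigl(\sum_{n\ge m}\alpha_n^2\Bigr)^{1/2}.
\]
If the noise has $p>4$ moments, any $\beta<3/4-1/p$ is allowed. The drift may have degenerate saddles, cycles or chaotic attractors. No exponential factor in the horizon appears, even when nearby solutions of the mean differential equation separate exponentially fast.

The right-hand side tends to zero exactly under the Robbins--Monro condition $\sum_n\alpha_n^2<\infty$. Convergence, almost sure rates and avoidance of traps can then be proved for the SDE, by any method, and read off for the algorithm (Corollary~\ref{cor:transfer}). Conversely, there is a smooth planar example in which, for every sequence of small steps with $\sum_n\alpha_n^2=\infty$, the two processes separate almost surely under every coupling (Theorem~\ref{thm:necessity}).

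We verify the assumptions for stochastic gradient descent (SGD), stochastic Heavy Ball and recursions driven by a controlled Markov chain. As an illustration, we deduce an avoidance result for degenerate traps from Liouville's formula.

\subsection{Related work.}

The ODE method goes back to \citet{ljung}; see also \citet{bmp}. The closest infinite-horizon result in that tradition is due to \citet{benaim}. He shows that the iterates are asymptotic to a single ODE trajectory when the steps decrease sufficiently fast relative to the expansion rate of the ODE. Our comparison is with the SDE, and it needs no relation between the steps and the drift.

Diffusion approximations of SGD on finite horizons are given by \citet{lte}, \citet{hu} and \citet{fontaine}. \citet{kmh} obtain total variation bounds on a fixed horizon for a truncated Robbins--Monro procedure whose noise has a smooth density. The long-time results we know use further structure. The weak error bounds of \citet{feng} and \citet{liwang} assume strong convexity. \citet{borkarmitter} and \citet{walton} restart the diffusion on successive windows. For a zeroth-order method, \citet{jia} transfer a limiting distribution when the SDE approaches it uniformly in the starting time. We are not aware of earlier work that gives an infinite-horizon coupling for general drifts under square summability.

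Several ideas in the proof are borrowed. Steering one process towards another and paying in relative entropy is the idea behind generalized couplings \citep{hms}, and \citet{ac} use it to bound discretization errors. Matching moments reduces the divergence between Gaussian-smoothed laws \citep{cnw}; \citet{das} exploit this for stochastic gradient Langevin dynamics. Our embedding is modelled on the scalar martingale embedding of \citet{strassen}. It uses Brownian martingale representation, as in \citet{emz}, and the orthogonality principle of \citet{knight}. The new ingredient is Lemma~\ref{lem:embed}, an embedding of vector martingales whose error is almost centred given the whole Brownian path.

\section{The infinite horizon SDE transfer framework}

\subsection{Notation}

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\KL$ for relative entropy. The matrix quadratic variation of a continuous martingale $M$ is $\qv M$. Two such martingales are \emph{orthogonal} if their covariation vanishes identically. Constants $C$ may change between occurrences. For random quantities, $U=O(V)$ means $|U|\le CV$ with deterministic $C$, except in asymptotic statements as $n\to\infty$.

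\subsection{Stochastic approximation}

We allow a small perturbation $R_{n+1}$, which is needed for Markovian noise:
\begin{equation}\label{eq:sa}
X_{n+1}=X_n+\alpha_n\{b(X_n)+\sigma(X_n)\xi_{n+1}+R_{n+1}\}.
\end{equation}
Here $b:\R^d\to\R^d$, $\sigma:\R^d\to\R^{d\times q}$, and the steps $\alpha_n>0$ are deterministic. Let $\F_n$ be generated by $X_0$ and $(\xi_k,R_k)_{k\le n}$. By the tower property, our noise conditions may be checked in any larger filtration. We keep $t_n$ and $\alpha(t)$ from the introduction and set $X(t)=X_n$ on $[t_n,t_{n+1})$. Note that
\[
\int_{t_m}^{t_n}\alpha(s)\,ds=\sum_{k=m}^{n-1}\alpha_k^2.
\]

\subsection{The associated SDE}

Let $Z^{s,x}$ be the solution of
\begin{equation}\label{eq:sde}
dZ_t=b(Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(Z_t)\,dB_t
\end{equation}
with $Z_s=x$. If it explodes, we set $|Z_t|=\infty$ from then on.

Let $\phi_t$ be the local flow of $\dot y=b(y)$, and put
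\[
w_x(t)=D\phi_t(x)^{-1}\sigma(\phi_t(x)).
\]
We call $x$ \emph{controllable} if the Gramian $\int_0^\theta w_x(t)w_x(t)^\top dt$ is positive definite for all small $\theta>0$. This holds whenever $\sigma(x)\sigma(x)^\top$ is invertible. It also allows the noise to reach some coordinates only through the drift.

\subsection{The transfer mechanism}

This subsection is an informal guide to the proof. Consider a unit window of diffusion time on which the steps have order $h$. Both processes fluctuate on the scale $\sqrt h$.

\smallskip\noindent\emph{Steering.}
An embedding of Skorokhod type leaves a mismatch $D$ of order $h^{3/4}$ at the end of the window. The drift could amplify this mismatch, so we remove it during the next window by adding a control to the Brownian motion. Girsanov's formula bounds the entropy cost by the order of $\E|D|^2/h$, which is $\sqrt h$. Summing this bound would require $\sum_n\alpha_n^{3/2}<\infty$.

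\smallskip\noindent\emph{Centred corrections are cheaper.}
Only the law of the steered diffusion matters. If $D$ has mean zero given the past of that diffusion, the first-order change in its law cancels. The cost falls to the order of $\E|D|^4/h^2$, which is $h$. The total is then $C\sum_n\alpha_n^2$.

\smallskip\noindent\emph{Producing a centred mismatch.}
We assemble the Brownian motion from pieces of the algorithm's own noise. The unused pieces form an orthogonal martingale, and are therefore centred given the Brownian path. In several dimensions, variance arrives unevenly in different directions. We record the deficits in finitely many scalar queues, served from a reserve set aside at each step. The backlogs and idle times of these queues determine the error.

\section{Path transfer under primitive assumptions}

\subsection{Primitive assumptions}

\begin{assumption}\label{ass}
There are $p>4$ and $L\ge1$ such that the following hold.
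\begin{enumerate}
\item[(i)] The functions $b$ and $\sigma$ are $C^2$, and every point is controllable.
\item[(ii)] $\sum_n\alpha_n=\infty$, and $\alpha(s)\le L\alpha(t)$ whenever $|s-t|\le1$.
\item[(iii)] $\E[\xi_{n+1}\mid\F_n]=0$ and $\E[|\xi_{n+1}|^p\mid\F_n]\le L$.
\item[(iv)] With $n'$ ranging over the indices for which $t_n\le t_{n'}\le t_n+1$,
\[
\max_{n'}\Bigl|\sum_{k=n}^{n'-1}\alpha_k^2\bigl(\E[\xi_{k+1}\xi_{k+1}^\top\mid\F_n]-I\bigr)\Bigr|\le L\alpha_n^2,
\qquad
\E\Bigl[\max_{n'}\Bigl|\sum_{k=n}^{n'-1}\alpha_kR_{k+1}\Bigr|^p\Bigm|\F_n\Bigr]\le L\alpha_n^p.
\]
\end{enumerate}
\end{assumption}

Condition (ii) holds for $\alpha_n=a/(n+n_0)^\vartheta$ with $a,n_0>0$ and $0\le\vartheta\le1$. Condition (iv) is automatic in the setting of the introduction, where both sums vanish. The noise need not have a density, and its conditional law may depend on the whole past.

\subsection{Main path-transfer theorem}

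Fix an exponent $\beta$ with $1/2<\beta<3/4-1/p$, and a compact set $K\subset\R^d$. For $m\ge0$ and $T\in[t_m+1,\infty]$, put
\[
\mathsf S=\int_{t_m}^T\alpha(s)\,ds,\qquad \tau_K=\inf\{t\ge t_m:X(t)\notin K\}.
\]
The event that a process $Y$ separates from the iterates is
\[
\Sep(Y)=\bigl\{X_m\in K\text{ and }|X(t)-Y_t|>\alpha(t)^\beta\text{ for some finite }t\in[t_m,T\wedge\tau_K]\bigr\}.
\]

\begin{theorem}[Path Transfer Theorem]\label{thm:main}
Under Assumption~\ref{ass}, there is a constant $C$, depending only on $b,\sigma,L,p,K$ and $\beta$, with the following property. Let $m\ge0$ and $T\in[t_m+1,\infty]$, and let $a\in\R^d$ satisfy $|a|\le\alpha_m$. On an extension of the probability space there is a Brownian motion $B$, independent of $\F_m$, such that the solution of \eqref{eq:sde} with $Z_{t_m}=X_m+a$ satisfies
\begin{equation}\label{eq:main}
\PP(\Sep(Z))\le C\sqrt{\mathsf S}.
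\end{equation}
There is also a process $Y$ with
\begin{equation}\label{eq:mainKL}
\PP(\Sep(Y))\le C\mathsf S,\qquad \KL\bigl(\Law(Y)\,\|\,\Law(Z)\bigr)\le C\mathsf S.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:window} and~\ref{app:main}. The choice $T=\infty$, $a=0$ gives the path bound of the introduction. We do not claim that $B$ is a Brownian motion in a filtration containing the iterates.

\subsection{Transfer of rates and asymptotic properties}

Let $V\ge0$ be $C^2$. On compact sets $|\nabla V|^2\le CV$, so Taylor's formula gives $V(x)\le2V(z)+C|x-z|^2$ there. For bounded steps, a nonexplosive SDE and $t_m\le t_n\le T$, it follows that
\begin{equation}\label{eq:rate}
\E\bigl[V(X_n);\ \Sep(Z)^c,\ t_n<\tau_K\bigr]\le2\,\E V(Z_{t_n})+C_V\alpha_n^{2\beta}.
\end{equation}
Thus any bound on $\E V(Z_t)$ transfers outside one exceptional event, which depends on neither $V$ nor $n$. The added term is of smaller order than $\alpha_n$.

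For almost sure statements the exceptional event disappears. Call a Borel set $\mathcal P$ of sequences in $\R^d$ \emph{robust} if $(x_n)\in\mathcal P$ and $x_n'-x_n=O(\alpha_n^\beta)$ imply $(x_n')\in\mathcal P$. Membership does not depend on finitely many terms. Define
\[
\pi(m,x)=\PP\bigl(Z^{t_m,x}\text{ is bounded and }(Z^{t_m,x}_{t_n})_n\in\mathcal P\bigr).
\]

\begin{corollary}[Transfer principle]\label{cor:transfer}
Suppose that Assumption~\ref{ass} holds, $\sum_n\alpha_n^2<\infty$, and $\mathcal P$ is robust.
\begin{enumerate}
\item[(a)] If $\pi(m,\cdot)=0$ Lebesgue almost everywhere for all large $m$, then
$\PP\bigl((X_n)\text{ is bounded and lies in }\mathcal P\bigr)=0$.
\item[(b)] If $\pi(m,x)>0$ for some $(m,x)$, then for every $\epsilon>0$ there is a pair $(m',x')$ such that the recursion started from $X_{m'}=x'$ is bounded and lies in $\mathcal P$ with probability at least $1-\epsilon$.
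\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Fubini's theorem, there is an $a$ with $|a|\le\alpha_m$ and $\pi(m,X_m+a)=0$ almost surely. If $(X_n)$ stays in a ball $K$ and lies in $\mathcal P$, then outside $\Sep(Z)$ the diffusion is bounded and lies in $\mathcal P$. The first event therefore has probability at most $C(\sum_{n\ge m}\alpha_n^2)^{1/2}$. Let $m\to\infty$, and then enlarge $K$.

(b) For some radius $\varrho$, with positive probability $Z^{t_m,x}$ stays in the ball of radius $\varrho$ and lies in $\mathcal P$. L\'evy's zero--one law and the Markov property give pairs $(m',x')$, with $m'$ arbitrarily large, for which the corresponding probability exceeds $1-\epsilon/2$. Apply Theorem~\ref{thm:main} to the ball of radius $\varrho+2$. The comparison includes the exit time, so the iterates cannot exit without separating from such a path.
\end{proof}

Complements of robust sets are robust. Examples include convergence, convergence to a given set, and the value of $\limsup_n|x_n-x^\star|/c_n$ when $\alpha_n^\beta=o(c_n)$. The last example covers every rate $c_n\ge\sqrt{\alpha_n}$, together with its exact constant.

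\begin{remark}[Local noise conditions]\label{rem:local}
For part (a), it is enough that for each ball there are sequences $(\xi,R)$ satisfying (iii) and (iv) for which \eqref{eq:sa} holds until the iterates leave that ball. One applies the corollary to the recursion driven by these sequences.
\end{remark}

\subsection{Necessity of the Robbins--Monro condition}

\begin{theorem}\label{thm:necessity}
There are a smooth compactly supported $b:\R^2\to\R^2$, a constant invertible $\sigma$, bounded i.i.d.\ noise with mean zero and covariance $I$, an initial point and a number $\bar\alpha>0$ with the following property. If $\alpha_n\le\bar\alpha$ and $\sum_n\alpha_n^2=\infty$, then the iterates \eqref{eq:sa} with $R=0$ stay in a fixed compact set, and
\[
\limsup_{n\to\infty}|X_n-Z_{t_n}|\ge1/10\quad\text{almost surely}
\]
for every solution $Z$ of \eqref{eq:sde}, from any starting time and state, and under every coupling.
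\end{theorem}

The example is a stable limit cycle, along which the algorithm gains a phase of order $\sum_{k<n}\alpha_k^2$. The proof is in Appendix~\ref{app:necessity}.

\section{Applying the path-transfer method}

\subsection{How to apply the method}

An application has three steps.
\begin{enumerate}
\item Write the algorithm in the form \eqref{eq:sa}, and check Assumption~\ref{ass}.
\item Establish the desired asymptotic property for the SDE, from almost every initial state.
\item Check that the property is robust, and apply Corollary~\ref{cor:transfer}(a) to its complement.
\end{enumerate}
For SGD, take $b=-\nabla f$ with $f\in C^3$. If the gradient noise has an invertible $C^2$ conditional covariance $A(x)$, take $\sigma=A^{1/2}$. A locally bounded conditional $p$th moment suffices by Remark~\ref{rem:local}: after exit from a ball, replace $\xi$ by independent Gaussian vectors.

\subsection{Stochastic Heavy Ball}

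For the Heavy Ball recursion in \citet{walton}, the state is $(x,v)$ and
\[
b(x,v)=\begin{pmatrix}v\\-\eta v-\nabla f(x)\end{pmatrix},\qquad
\sigma(x,v)=\begin{pmatrix}0\\ \sigma_0(x,v)\end{pmatrix}.
\]
Suppose that $f\in C^3$, $\sigma_0\in C^2$, and $\sigma_0\sigma_0^\top$ is invertible. Let $c$ be in the kernel of a Gramian. Then $(\ell_1,\ell_2)(t)=(D\phi_t)^{-\top}c$ satisfies $\sigma_0^\top\ell_2\equiv0$, so $\ell_2\equiv0$. The adjoint equation $\dot\ell_2=-\ell_1+\eta\ell_2$ gives $\ell_1\equiv0$. Hence $c=0$, and every point is controllable. No convexity of $f$ is used.

\subsection{Markovian noise}

Let $X_{n+1}=X_n+\alpha_nH(X_n,\theta_{n+1})$, where $\theta_{n+1}$ is drawn from $P_{X_n}(\theta_n,\cdot)$ on a finite set. Suppose that $H$ and $P_x$ are $C^2$ in $x$, and that $P_x$ is irreducible with stationary law $\mu_x$. Let the steps be nonincreasing and satisfy (ii). Put $b(x)=\mu_xH(x,\cdot)$.

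Following \citet{bmp}, take a $C^2$ solution of the Poisson equation $\hat H-P_x\hat H=H-b$. Then $H(X_n,\theta_{n+1})-b(X_n)=\varepsilon_{n+1}+R_{n+1}$, where
\[
\varepsilon_{n+1}=\hat H(X_n,\theta_{n+1})-P_{X_n}\hat H(X_n,\theta_n),\qquad
R_{n+1}=P_{X_n}\hat H(X_n,\theta_n)-P_{X_n}\hat H(X_n,\theta_{n+1}).
\]
Let $A(X_n,\theta_n)$ be the conditional covariance of $\varepsilon_{n+1}$. Assume that the asymptotic covariance $A(x)=\mu_xA(x,\cdot)$ is invertible, and put $\sigma=A^{1/2}$ and $\xi_{n+1}=\sigma(X_n)^{-1}\varepsilon_{n+1}$.

To use Remark~\ref{rem:local}, compose the $x$-argument of $H$ and $P$ with a smooth compactly supported map that is the identity on a large ball. All these functions become bounded and Lipschitz, and (iii) holds. For bounded Lipschitz $G$, $i\in\{1,2\}$ and $t_{n'}\le t_n+1$, summation by parts gives
\[
\Bigl|\sum_{k=n}^{n'-1}\alpha_k^i\{G(X_k,\theta_k)-G(X_k,\theta_{k+1})\}\Bigr|\le C\alpha_n^i.
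\]
The case $i=1$, $G=P\hat H$ is the second bound in (iv). For the first, take $i=2$, solve $G-P_xG=\sigma(x)^{-1}A(x,\cdot)\sigma(x)^{-1}-I$, and take conditional expectations at time $n$.

\subsection{Avoidance of degenerate traps}

Standard avoidance theorems use an unstable direction or a repulsion inequality \citep{pemantle,rt}. The SDE offers another tool, because it generates a flow of diffeomorphisms.

\begin{proposition}\label{prop:liouville}
Suppose that Assumption~\ref{ass} holds with $b,\sigma\in C^3$, and that $\sum_n\alpha_n^2<\infty$. Let $\Lambda$ be a compact set of Lebesgue measure zero, with $\dv b\ge0$ on a neighbourhood of $\Lambda$. Then $\PP(\dist(X_n,\Lambda)\to0)=0$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:transfer}(a), it suffices to treat bounded paths of $Z^x=Z^{t_m,x}$ for almost every $x$. We may therefore cut off the coefficients outside a large ball. The maps $x\mapsto Z_t^x$ are then $C^1$ diffeomorphisms \citep[Section~4.6]{kunita}. Writing $\sigma_i$ for the columns of $\sigma$, It\^o's formula gives
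\[
d\log\det DZ_t^x=\dv b\,dt+\sqrt{\alpha(t)}\sum_i\dv\sigma_i\,dB^i_t-\frac{\alpha(t)}2\sum_i\tr\bigl[(D\sigma_i)^2\bigr]dt,
\]
with coefficients evaluated at $Z_t^x$. The integrals of the last two terms converge, since $\int^\infty\alpha<\infty$. Thus, for each $x$, we have $\inf_t\det DZ_t^x>0$ almost surely on the event $\dist(Z_t^x,\Lambda)\to0$.

Fix the Brownian path and $c>0$. Let $E_c$ be the set of $x$ for which $\dist(Z^x_t,\Lambda)\to0$ and this infimum is at least $c$. If $\Lambda^\epsilon$ is the $\epsilon$-neighbourhood of $\Lambda$, a change of variables gives
\[
c\operatorname{Leb}\{x\in E_c:Z^x_t\in\Lambda^\epsilon\}\le\operatorname{Leb}(\Lambda^\epsilon).
\]
Let $t\to\infty$ using Fatou's lemma, and then let $\epsilon\to0$. Each $E_c$ is null, and Fubini's theorem finishes the proof.
\end{proof}

For SGD this excludes convergence to any point near which $\Delta f\le0$. Examples are the origin for $f=x_1x_2x_3$ and for $f=\operatorname{Re}(x_1+ix_2)^k$ with $k\ge3$. In both cases the Hessian vanishes there.

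\section{Conclusion and extensions}

With controllable noise and square-summable steps, a single diffusion path describes the whole tail of a bounded stochastic approximation, to an accuracy finer than its fluctuations. The transfer is independent of how the diffusion is analysed.

The result has limits. Its constants depend on the dimension and the compact set. Controllability excludes noise that vanishes at the solution, and the exceptional event means that \eqref{eq:rate} does not replace the unconditional moment bounds of \citet{walton}. The example in Theorem~\ref{thm:necessity} is not a gradient system, so it does not determine the threshold within that smaller class. We also do not claim that the range of $\beta$ is optimal.

\appendix
\section{Finite-window comparison}\label{app:window}

This appendix proves two lemmas that involve only the noise. We abbreviate the Burkholder--Davis--Gundy inequalities to BDG.

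\subsection{A centred embedding}

Fix $p>4$, $0<\gamma<1/4-1/p$ and $L'\ge1$. Let $0=s_0<\dots<s_{\bar k}$ be a deterministic grid containing $1$, with
\[
1+1/L'\le s_{\bar k}\le L',\qquad h/L'\le s_k-s_{k-1}\le L'h.
\]
Let $\omega_1,\dots,\omega_{\bar k}$ be random vectors, and write $\E_k$ for expectation given $\omega_1,\dots,\omega_k$. Let $\eta_k\in\R^q$ be adapted martingale differences such that
\begin{equation}\label{eq:eta}
\E_{k-1}|\eta_k|^p\le L'h^{p/2},\qquad
\E_{k-1}\eta_k\eta_k^\top\succeq\frac h{L'}I,\qquad
|\Theta_k|\le L'h,
\end{equation}
where $\Theta_k=\sum_{l>k}\E_k\eta_l\eta_l^\top-(s_{\bar k}-s_k)I$ for $0\le k\le\bar k$.

\begin{lemma}[Centred embedding]\label{lem:embed}
For small $h$ there is a procedure of the following kind. It samples $\omega_1,\omega_2,\dots$ in turn, each with its prescribed conditional law given all randomness used at earlier steps. It stops after a random number $\nu\le\bar k$ of steps, with $s_\nu\ge1$. Using further independent randomness, it then outputs a standard Brownian motion $W$ on $[0,1]$ with these properties.
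\begin{enumerate}
\item[(a)] $\|s_\nu-1\|_{p/2}\le C\sqrt h$.
\item[(b)] If $g$ is a deterministic $1$-Lipschitz matrix function with $|g|\le1$, then $\Delta=\sum_{k\le\nu}g(s_k)\eta_k-\int_0^1g\,dW$ satisfies
\[
\E|\Delta|^4\le Ch,\qquad \E\bigl|\E[\Delta\mid W]\bigr|^2\le Ch.
\]
\item[(c)] $\PP\bigl(\max_{k\le\nu}|\eta_1+\dots+\eta_k-W_{s_k\wedge1}|>h^\gamma\bigr)\le Ch$.
\end{enumerate}
The constant and the threshold for $h$ depend only on $q,p,\gamma$ and $L'$.
\end{lemma}

\begin{proof}
Let $v_r$, indexed by $r\ge1$, run through the vectors $e_i$ and $e_i\pm e_j$ $(i<j)$, each divided by $\sqrt{2q-1}$. The matrices $v_rv_r^\top$ sum to $I$ and span the symmetric matrices. Hence there are linear functionals $\lambda_r$ such that, for symmetric $Q$,
\begin{equation}\label{eq:frame}
Q=\sum_r\lambda_r(Q)v_rv_r^\top,\qquad\lambda_r(I)=1.
\end{equation}

\emph{Setting aside a reserve.}
Condition on $\omega_1,\dots,\omega_{k-1}$, and let $\mu$ be the law of $\omega_k$. Put $\zeta=\eta_k/\sqrt h$ and $\hat\zeta=\zeta\one_{\{|\zeta|\le A\}}$. By \eqref{eq:eta}, a large constant $A$ gives $\E_\mu\hat\zeta\hat\zeta^\top\succeq I/(2L')$. The function
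\[
\psi=(\E_\mu\hat\zeta\hat\zeta^\top)^{-1}(\hat\zeta-\E_\mu\hat\zeta)
\]
satisfies $|\psi|\le4AL'$, $\E_\mu\psi=0$ and $\E_\mu\zeta\psi^\top=I$. Thus, for $|x|\le1/(4AL')$, the measure $\mu_x=(1+\psi^\top x)\mu$ is a probability measure under which $\zeta$ has mean $x$.

Let $(\mathcal K_s)$ be the filtration of independent scalar Brownian motions $\mathsf B^0$ and $\mathsf B^r$. Fix a small constant $c\in(0,1)$. We build martingales $N^0$ and $N^r$, starting from zero, one interval $[s_{k-1},s_k]$ at a time.

On the first half of the interval, let $N^r_s-N^r_{s_{k-1}}$ be the conditional expectation of $\pm\sqrt{c(s_k-s_{k-1})}$, where the sign is that of the increment of $\mathsf B^r$ over this half. Keep $N^r$ constant on the second half. The vector
\[
x=h^{-1/2}\sum_rv_r(N^r_{s_k}-N^r_{s_{k-1}})
\]
is centred, and $|x|\le1/(4AL')$ for small $c$. Sample $\omega_k$ from $\mu_x$ using the increment of $\mathsf B^0$ over the second half. Since $x$ is centred, $\omega_k$ has law $\mu$ given $\mathcal K_{s_{k-1}}$. Set
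\[
N^0_s-N^0_{s_{k-1}}=\E[\eta_k-\sqrt h\,x\mid\mathcal K_s],
\]
which vanishes on the first half.

The $\R^q$-valued martingale $N^0$ and the scalar martingales $N^r$ are continuous and mutually orthogonal. The sum $M=N^0+\sum_rv_rN^r$ satisfies $M_{s_k}=\eta_1+\dots+\eta_k$. After $s_{\bar k}$, continue each $N^r$, $r\ge1$, by $dN^r=\sqrt c\,d\mathsf B^r$.

\emph{Fluctuations of the quadratic variations.}
For grid points $a<a'$, put
\[
F(a,a')=\sup_{a\le s\le a'}\Bigl\{\bigl|\qv{N^0}_s-\qv{N^0}_a-(1-c)(s-a)I\bigr|+\sum_{r\ge1}\bigl|\qv{N^r}_s-\qv{N^r}_a-c(s-a)\bigr|\Bigr\}.
\]
The sequences $\qv{N^r}_{s_k}-cs_k$ and $\qv{N^0}_{s_k}-(1-c)s_kI+\Theta_k$ are martingales in $k$. By \eqref{eq:eta} and BDG, their increments have conditional $L^{p/2}$ norm $O(h)$. The same is true of the oscillations of the quadratic variations within one step. There are $O((a'-a)/h)$ steps and $p/2\ge2$, so BDG gives, conditionally on $\mathcal K_a$,
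\begin{equation}\label{eq:F}
\|F(a,a')\|_{p/2}\le C\sqrt{h(a'-a)}.
\end{equation}

\emph{Filling bins.}
Choose grid points $0=a_0<\dots<a_n=1$ with $\ell_i=a_i-a_{i-1}\in[\sqrt h,3\sqrt h]$. Bin $i$ will collect noise with quadratic variation exactly $\ell_iI$. Let $\theta_i$ be the first $s\in[a_{i-1},a_i]$ at which $\max_r\lambda_r(\qv{N^0}_s-\qv{N^0}_{a_{i-1}})=\ell_i$, or $a_i$ if there is none. Put
\[
Q_i=\qv{N^0}_{\theta_i}-\qv{N^0}_{a_{i-1}},\qquad
z_{i,r}=\ell_i-\lambda_r(Q_i),\qquad
o_i=\tr\bigl(\qv{N^0}_{a_i}-\qv{N^0}_{\theta_i}\bigr).
\]
The deficits $z_{i,r}$ are nonnegative. Hence $0\preceq Q_i\preceq\ell_iI$ by \eqref{eq:frame}, and so $z_{i,r}\le C\ell_i$.

Write $F_i=F(a_{i-1},a_i)$. If $\theta_i<a_i$, then $\lambda_r(Q_i-(1-c)(\theta_i-a_{i-1})I)\ge c\ell_i$ for some $r$, so $F_i\ge\ell_i/C$. The overflow therefore satisfies $o_i\le C\min(F_i,F_i^2/\ell_i)$. By \eqref{eq:F}, given $\mathcal K_{a_{i-1}}$, its mean is $O(h)$ and its $L^{p/2}$ norm is $O(\sqrt{h\ell_i})$. The $n=O(h^{-1/2})$ conditional means sum to $O(\sqrt h)$. Applying BDG to the centred parts, we obtain
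\begin{equation}\label{eq:Xi}
\|\Xi\|_{p/2}\le C\sqrt h,\qquad\text{where }\ \Xi=\sqrt h+F(0,s_{\bar k})+\sum_io_i.
\end{equation}
Moreover, for $j\le i$,
\begin{equation}\label{eq:demand}
\sum_{l=j}^iz_{l,r}=c(a_i-a_{j-1})+O(\Xi).
\end{equation}

\emph{Serving the deficits.}
For each $r\ge1$, regard $z_{i,r}$ as a job that arrives at time $a_i$ and is served, in order of arrival, on the clock $\qv{N^r}$. Thus $y_{0,r}=0$ and
\[
x_{i,r}=\max\{y_{i-1,r},\qv{N^r}_{a_i}\},\qquad y_{i,r}=x_{i,r}+z_{i,r},\qquad
\chi_{i,r}(s)=\one_{\{s>a_i,\ x_{i,r}<\qv{N^r}_s\le y_{i,r}\}}.
\]
The indicators $\chi_{i,r}$ are predictable, and for fixed $r$ they have disjoint supports. Solving this Lindley recursion and using \eqref{eq:demand} gives
\begin{equation}\label{eq:lindley}
y_{i,r}=\max_{1\le j\le i}\Bigl\{\qv{N^r}_{a_j}+\sum_{l=j}^iz_{l,r}\Bigr\}=ca_i+O(\Xi).
\end{equation}
Since $|\qv{N^r}_s-cs|\le\Xi$ for all $s\ge0$, job $i$ is finished by time $a_i+C\Xi$.

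\emph{The Brownian motion.}
Define
\[
G_i(s)=N^0_{s\wedge\theta_i}-N^0_{s\wedge a_{i-1}}+\sum_{r\ge1}v_r\int_0^s\chi_{i,r}\,dN^r.
\]
These martingales are mutually orthogonal, and $G_i$ moves only when $|s-a_i|\le C\Xi$. By \eqref{eq:frame}, $\qv{G_i}_\infty=Q_i+\sum_rz_{i,r}v_rv_r^\top=\ell_iI$. For $u_1,\dots,u_n\in\R^q$, the process
\begin{equation}\label{eq:exp}
\exp\Bigl\{\mathrm i\sum_iu_i^\top G_i(s)+\frac12\sum_iu_i^\top\qv{G_i}_su_i\Bigr\}
\end{equation}
is a bounded martingale. Taking its expectation at infinity shows that the $G_i(\infty)$ are independent with laws $\mathcal N(0,\ell_iI)$. Let $W$ have these increments on the grid $(a_i)$, and interpolate with independent Brownian bridges.

Let $s_\nu$ be the first grid point in $[1,s_{\bar k}]$ by which all jobs are finished. On the event $\mathcal E$ that there is none, set $\nu=\bar k$. No $\omega_k$ with $k>\nu$ is used in $W$. By \eqref{eq:lindley}, $s_\nu-1\le C\Xi$, which proves (a). It also shows that $\Xi\ge1/C$ on $\mathcal E$.

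\emph{The unused noise.}
Let $U$ be $M-\sum_iG_i$, stopped at $s_\nu$. It consists of the integrals of $N^0$ and $N^r$ over times assigned to no bin, so it is orthogonal to every $G_i$. Since $\qv M_s=sI+O(\Xi)$ for $s\le s_{\bar k}$,
\begin{equation}\label{eq:waste}
\tr\qv U_\infty=\tr\qv M_{s_\nu}-\sum_i\tr\qv{G_i}_{s_\nu}\le q(s_\nu-1)+C\Xi+q\one_{\mathcal E}\le C\Xi.
\end{equation}

\emph{Proof of (b).}
Put $\bar g=g(s_k)$ on $(s_{k-1},s_k]$. Then
\begin{align*}
\Delta={}&\int_0^{s_\nu}\bar g\,dU+\sum_i\int_0^{s_\nu}\{\bar g-g(a_i)\}\,dG_i\\
&-\sum_ig(a_i)\{G_i(\infty)-G_i(s_\nu)\}+\sum_i\int_{a_{i-1}}^{a_i}\{g(a_i)-g\}\,dW.
\end{align*}
The second term is the terminal value of a martingale with quadratic variation at most $C\min(1,\Xi^2)$. So is the third, which vanishes outside $\mathcal E$. The fourth is Gaussian with variance $O(h)$. By \eqref{eq:Xi}, these three terms have second and fourth moments $O(h)$.

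The first term has fourth moment $O(h)$ by \eqref{eq:waste}. The martingale $\int\bar g\,dU$ is bounded in $L^2$ and orthogonal to \eqref{eq:exp}, so their product has mean zero at infinity. As each $\qv{G_i}_\infty$ is deterministic,
\[
\E\Bigl[\exp\Bigl\{\mathrm i\sum_iu_i^\top G_i(\infty)\Bigr\}\int_0^{s_\nu}\bar g\,dU\Bigr]=0\quad\text{for all }u_1,\dots,u_n.
\]
Fourier uniqueness and independence of the bridges give $\E[\int_0^{s_\nu}\bar g\,dU\mid W]=0$. This proves (b).

\emph{Proof of (c).}
For $s\le s_\nu$, let $j$ be the largest index with $a_j\le s$. With $G_{n+1}=0$,
\[
M_s-W_{a_j}=U_s+G_{j+1}(s)-\sum_{i\le j}\{G_i(\infty)-G_i(s)\}.
\]
The quadratic variation of $\sum_{i\le j}G_i$ after time $a_j$ is at most $C\sum_r(y_{j,r}-\qv{N^r}_{a_j})\le C\Xi$. The right-hand side is thus bounded by a constant times the largest supremum of $O(h^{-1/2})$ continuous martingales, each with quadratic variation at most $C\Xi$. By \eqref{eq:Xi}, $\PP(\Xi>h^{1/2-2/p})\le Ch$. The exponential martingale inequality now bounds the probability that the right-hand side ever exceeds $h^\gamma/2$ by
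\[
Ch+Ch^{-1/2}\exp\{-h^{2\gamma-1/2+2/p}/C\}\le Ch.
\]
The probability that $W$ oscillates by more than $h^\gamma/2$ within some bin is also $O(h)$.
\end{proof}

\subsection{The cost of a centred shift}

Put $\Psi(x)=\min(|x|^2,|x|^4)$, and note that $\Psi(x+y)\le16\{\Psi(x)+\Psi(y)\}$.

\begin{lemma}\label{lem:shift}
Let $B$ be a Brownian motion on a bounded interval, and let $\iota:\R^d\to L^2(dt;\R^q)$ be a linear isometry. Let $\zeta$ be integrable and independent of $B$, and put $\hat\zeta=\zeta\one_{\{|\zeta|\le1\}}$. The relative entropy of the law of $B+\int(\iota\hat\zeta)\,dt$ with respect to Wiener measure is at most
\[
2|\E\zeta|^2+2\E\Psi(\zeta).
\]
\end{lemma}

\begin{proof}
Let $\hat\zeta'$ be an independent copy of $\hat\zeta$. By the Cameron--Martin formula, the $\chi^2$ divergence equals $\E\exp(\hat\zeta^\top\hat\zeta')-1$, and it dominates the relative entropy. Since $e^x\le1+x+x^2$ on $[-1,1]$, it is at most $|\E\hat\zeta|^2+\E|\hat\zeta|^4$. Finally, $|\E\hat\zeta|^2\le2|\E\zeta|^2+2\E[|\zeta|^2;|\zeta|>1]$.
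\end{proof}

\section{Proof of the Path Transfer Theorem}\label{app:main}

We construct a steered diffusion, compare it with the iterates on each window, and then bound its entropy and its probability of separation.

\subsection{Reductions}

We may assume that $\mathsf S$ is smaller than any fixed constant, since otherwise $Y=Z$ works under any coupling. By (ii), $\alpha(t)\le L\mathsf S$ on $[t_m,T]$, so all steps used below are small. Choose $\gamma$ with $\beta-1/2<\gamma<1/4-1/p$.

Replace $b$ and $\sigma$ by compactly supported $C^2$ functions that agree with them within distance $2$ of $K$, and run the recursion from $X_m$ with the same $(\xi,R)$. This does not change $X(t)$ for $t\le\tau_K$. Nor does it change a solution of the SDE that stays within distance $1$ of the iterates up to that time. It therefore suffices to treat the new coefficients. By continuity, $\int_0^1w_xw_x^\top dt\succeq I/C$ on a compact neighbourhood $K'$ of $K$.

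Group the iterations after $m$ into batches of $\kappa=\lceil2L^3\rceil$ steps, and call the times $t_{m+\kappa l}$ \emph{batch times}. For a batch starting at $n$, conditions (ii)--(iv) give
\begin{equation}\label{eq:batch}
\operatorname{Cov}\Bigl(\sum_{k=n}^{n+\kappa-1}\alpha_k\xi_{k+1}\Bigm|\F_n\Bigr)\succeq(\kappa L^{-2}-L)\alpha_n^2I\succeq L\alpha_n^2I.
\end{equation}
Let $T_0=t_m$, let $T_{j+1}$ be the first batch time not less than $T_j+1$, and put $h_j=\alpha(T_j)$. We use the windows with $T_j\le T$. For these, $\sum_jh_j\le C\mathsf S$. If there is a last window, we continue afterwards with no control and an independent Brownian motion.

\subsection{Construction}

We generate the data $(\xi,R)$, a Brownian motion $B^\circ$ and a process $Y$ together, starting from $Y_{T_0}=X_m+a$. At the start of window $j$, the processes $B^\circ$ and $Y$ are known up to $T_j$. The iterates are known up to a batch time $\tau_j\in[T_j,T_j+1/2]$, with $\tau_0=T_0$. Let $\G_j$ contain all randomness used so far, with $\G_0=\F_m$. Write $\delta_j=\tau_j-T_j$ and $h=h_j$.

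\emph{The noise.}
Condition on $\G_j$, and define
\[
v=\int_{T_j}^{T_{j+1}}\alpha,\qquad v'=\int_{\tau_j}^{T_{j+1}}\alpha,\qquad
\tilde s(t)=\frac1v\int_{T_j}^t\alpha,\qquad s(t)=\frac1{v'}\int_{\tau_j}^t\alpha.
\]
Both $v$ and $v'$ are comparable to $h$. On $[T_j,T_j+3]$ both clocks are uniformly bi-Lipschitz, and
\begin{equation}\label{eq:clocks}
|s(t)-\tilde s(t)|\le C\delta_j,\qquad|\sqrt v-\sqrt{v'}|\le C\delta_j\sqrt h.
\end{equation}
Apply Lemma~\ref{lem:embed} to the batches contained in $[\tau_j,T_{j+1}+1/2]$. The grid is the image of their endpoints under $s$. The vector $\omega_l$ lists the data $(\xi,R)$ of batch $l$, and $\eta_l$ is the sum of $\alpha_k\xi_{k+1}/\sqrt{v'}$ over that batch. The bounds \eqref{eq:eta} follow from (iii), \eqref{eq:batch} and (iv), after splitting the window into a bounded number of pieces of length at most one.

The lemma returns $\nu$ and $W=W^{(j)}$. Define $\tau_{j+1}$ by $s(\tau_{j+1})=s_\nu$, and define $B^\circ$ on $[T_j,T_{j+1}]$ by
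\[
\int_{T_j}^t\sqrt\alpha\,dB^\circ=\sqrt v\,W_{\tilde s(t)}.
\]
These increments of $B^\circ$ form a Brownian motion independent of $\G_j$. Every batch is sampled with its prescribed conditional law, so the iterates have their original law. Since consecutive $h_j$ are comparable, Lemma~\ref{lem:embed}(a) gives
\begin{equation}\label{eq:delay}
\|\delta_j\|_{p/2}\le C\sqrt{h_j}\quad\text{for every }j.
\end{equation}

\emph{The control.}
Put
\[
y(t)=\phi_{t-T_j}(Y_{T_j}),\qquad J(t)=D\phi_{t-T_j}(Y_{T_j}),\qquad w(t)=J(t)^{-1}\sigma(y(t)).
\]
The functions $J$, $J^{-1}$ and $w$ are uniformly bounded and Lipschitz on $[T_j,T_j+3]$. Define the mismatch and the Gramian by
\[
D_j=\phi_{T_j-\tau_j}(X(\tau_j))-Y_{T_j},\qquad\Gamma_j=\int_{T_j}^{T_{j+1}}\alpha\,ww^\top dt.
\]
If $Y_{T_j}\in K'$, then $hI/C\preceq\Gamma_j\preceq ChI$, and we set $\zeta_j=\Gamma_j^{-1/2}D_j$. Let
\[
\A_j=\{Y_{T_i}\in K'\text{ for }i\le j,\ |\zeta_i|\le1\text{ for }i<j\},\qquad\A_j^+=\A_j\cap\{|\zeta_j|\le1\}.
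\]
For $t\in[T_j,T_{j+1})$, set $u_t=\sqrt{\alpha(t)}\,w(t)^\top\Gamma_j^{-1}D_j$ on $\A_j^+$, and $u_t=0$ otherwise. This control is $\G_j$-measurable and bounded by a constant. Extend $Y$ by
\begin{equation}\label{eq:Y}
dY_t=b(Y_t)\,dt+\sqrt{\alpha(t)}\,\sigma(Y_t)\,d\widetilde B_t,\qquad d\widetilde B_t=dB^\circ_t+u_t\,dt.
\end{equation}

\subsection{Linearization on one window}

For $t\in[T_j,T_j+3]$, let $t^*=t\wedge T_{j+1}$ and $\mathcal I(t)=\{k:\tau_j\le t_k,\ t_{k+1}\le t\}$. Put
\[
\Sigma(t)=\sum_{k\in\mathcal I(t)}\alpha_kw(t_{k+1})\xi_{k+1},\qquad
\Sigma^\circ(t)=\int_{T_j}^{t^*}\sqrt\alpha\,w\,dB^\circ,\qquad
c(t)=\int_{T_j}^{t^*}\sqrt\alpha\,wu\,ds.
\]
On $\A_j^+$ we have $|D_j|\le C\sqrt h$, $|c(t)|\le C|D_j|$, and $c(t)=D_j$ for $t\ge T_{j+1}$.

\begin{lemma}\label{lem:linear}
On $\A_j^+$ there is a random variable $\rho_j\ge0$, with $\|\rho_j\|_{p/2}\le Ch$ conditionally on $\G_j$, such that
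\begin{align}
Y_t-y(t)&=J(t)\{c(t)+\Sigma^\circ(t)\}+O(\rho_j),&&T_j\le t\le T_{j+1},\label{eq:linY}\\
\phi_{t^*-t}(X(t))-Y_{t^*}&=J(t^*)\{D_j-c(t)+\Sigma(t)-\Sigma^\circ(t)\}+O(\rho_j),&&\tau_j\le t\le\tau_{j+1}.\label{eq:linXY}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\G_j$. We expand each process in its own filtration, so their dependence plays no role. Let $E(t)=X(t)-y(t)$ on $[\tau_j,T_j+3]$. Then $E(\tau_j)=J(\tau_j)D_j+O(h)$. Up to an error whose supremum has $L^p$ norm $O(h)$ by (iv),
\[
X(t)=X(\tau_j)+\int_{\tau_j}^tb(X(s))\,ds+\sum_{k\in\mathcal I(t)}\alpha_k\sigma(X_k)\xi_{k+1}.
\]
BDG and Gr\"onwall's inequality give $\|\sup|E|\|_p\le C\sqrt h$.

Replacing $\sigma(X_k)$ by $\sigma(y(t_{k+1}))$ produces a martingale with $O(1/h)$ increments, each of $L^p$ norm $O(h^{3/2})$. Its supremum has $L^p$ norm $O(h)$. Replacing $b(X)-b(y)$ by $Db(y)E$ costs $O(\sup|E|^2)$. The resulting linear equation has solution $J(t)\{D_j+\Sigma(t)\}$. Another application of Gr\"onwall's inequality gives
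\begin{equation}\label{eq:linX}
E(t)=J(t)\{D_j+\Sigma(t)\}+O(\rho_j),\qquad\|\rho_j\|_{p/2}\le Ch.
\end{equation}

The control adds a drift of size $O(\sqrt h)$ to \eqref{eq:Y}, so $\|\sup|Y-y|\|_p\le C\sqrt h$. The same two replacements, with $\sigma(Y)$ also replaced by $\sigma(y)$ in the control term, prove \eqref{eq:linY}. Finally, the flow is $C^2$, so
\[
\phi_{t^*-t}(X(t))=y(t^*)+J(t^*)J(t)^{-1}E(t)+O(|E(t)|^2).
\]
Insert \eqref{eq:linX}, subtract \eqref{eq:linY}, and enlarge $\rho_j$ to obtain \eqref{eq:linXY}.
\end{proof}

At $t=\tau_{j+1}$, the old mismatch cancels in \eqref{eq:linXY}. On $\A_j^+$ we are left with
\begin{equation}\label{eq:endpoint}
D_{j+1}=J(T_{j+1})\{\Sigma(\tau_{j+1})-\Sigma^\circ(T_{j+1})\}+O(\rho_j).
\end{equation}

\subsection{The entropy bound}

Let $\Delta_j$ be the variable in Lemma~\ref{lem:embed}(b) for $g=w\circ s^{-1}$, which is bounded and Lipschitz with uniform constants. Replacing each weight in $\Sigma$ by its value at the end of the batch changes $\Sigma$ by a martingale whose supremum has $L^2$ norm $O(h^{3/2})$. By \eqref{eq:clocks}, the difference $\Sigma^\circ(T_{j+1})-\sqrt{v'}\int_0^1g\,dW$ is, given $\G_j$, a centred Gaussian vector with variance $O(h\delta_j^2)$. Hence \eqref{eq:delay} and \eqref{eq:endpoint} give, on $\A_j^+$,
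\begin{equation}\label{eq:D}
D_{j+1}=\sqrt{v'}\,J(T_{j+1})\Delta_j+\rho_j',\qquad\E[|\rho_j'|^2;\A_j^+]\le Ch_j^2.
\end{equation}

Let $\mathcal H_0=\G_0$ and $\mathcal H_{j+1}=\G_j\vee\sigma(W^{(j)})\subset\G_{j+1}$. The paths of $\widetilde B$ and $Y$ up to $T_j$ are $\mathcal H_j$-measurable. So are $\A_j$, $\Gamma_j$ and the weight $w$ of window $j$. On $\A_j$, the map $z\mapsto\sqrt\alpha\,w^\top\Gamma_j^{-1/2}z$ is an isometry into $L^2[T_j,T_{j+1}]$. The increments of $B^\circ$ on this window are independent of $(\mathcal H_j,\zeta_j)$. By Lemma~\ref{lem:shift}, the conditional law of the increments of $\widetilde B$, given $\mathcal H_j$, has relative entropy at most
\[
k_j=2\cdot\one_{\A_j}\bigl\{|\E[\zeta_j\mid\mathcal H_j]|^2+\E[\Psi(\zeta_j)\mid\mathcal H_j]\bigr\}
\]
with respect to Wiener measure.

Since $|D_0|\le h_0$, we have $k_0\le Ch_0$. On $\A_{j+1}\subset\A_j^+$, the matrix $\sqrt{v'}\,\Gamma_{j+1}^{-1/2}J(T_{j+1})$ is bounded and $\mathcal H_{j+1}$-measurable. Thus \eqref{eq:D} and Lemma~\ref{lem:embed}(b), applied given $\G_j$, yield
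\[
\E k_{j+1}\le C\Bigl\{\E\bigl|\E[\Delta_j\mid\mathcal H_{j+1}]\bigr|^2+\E|\Delta_j|^4+h_j^{-1}\E[|\rho_j'|^2;\A_j^+]\Bigr\}\le Ch_j.
\]
By convexity, conditioning only on $\F_m$ and the past of $\widetilde B$ cannot increase the expected relative entropy. The chain rule therefore gives, with $\mathbb W$ denoting Wiener measure on $[t_m,\infty)$,
\begin{equation}\label{eq:entropy}
\E\,\KL\bigl(\Law(\widetilde B\mid\F_m)\,\|\,\mathbb W\bigr)\le\sum_j\E k_j\le C\mathsf S.
\end{equation}

\subsection{The pathwise bound}

Put $\epsilon_j=h_j^{1/2+\gamma}$, and note that $p(1/2-\gamma)>2$. Outside an event of probability $Ch_j$, all of the following hold in window $j$.
\begin{enumerate}
\item $\delta_j\le h^{1/2-2/p}$, by \eqref{eq:delay}.
\item $\alpha_k|\xi_{k+1}|\le\epsilon_j$ whenever $t_k\in[T_j,T_j+3]$, by (iii) and a union bound.
\item $\rho_j\le\epsilon_j$ on $\A_j^+$, by Markov's inequality.
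\item The maximum in Lemma~\ref{lem:embed}(c) is at most $h^\gamma$.
\item $\sup|W|\le h^{-\gamma}$, and $W$ oscillates by at most $h^\gamma$ on intervals of length $Ch^{1/2-2/p}$. This uses $2\gamma<1/2-2/p$.
\end{enumerate}
Together with \eqref{eq:clocks}, these imply
\[
\sup_{T_j\le t\le\tau_{j+1}}\Bigl|\sum_{k\in\mathcal I(t)}\alpha_k\xi_{k+1}-\int_{T_j}^{t^*}\sqrt\alpha\,dB^\circ\Bigr|\le C\epsilon_j.
\]
Integration by parts against $w$ gives $|\Sigma-\Sigma^\circ|\le C\epsilon_j$ on the same interval. Let $\Omega_*$ be the event that the five statements hold in every window. Then $\PP(\Omega_*^c)\le C\mathsf S$.

Work on $\Omega_*\cap\A_j^+$. Equation \eqref{eq:endpoint} gives $|D_{j+1}|\le C\epsilon_j$. Applied to the previous window, or using $|D_0|\le h_0$, it also gives $|D_j|\le C\epsilon_j$. The constant does not grow with $j$. By \eqref{eq:linXY},
\begin{equation}\label{eq:close}
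|\phi_{t^*-t}(X(t))-Y_{t^*}|\le C\epsilon_j,\qquad\tau_j\le t\le\tau_{j+1}.
\end{equation}
This controls $X(t)-Y_t$ on $[\tau_j,T_{j+1}]$. If $j\ge1$ and $t\in[T_j,\tau_j]$, then \eqref{eq:close} for window $j-1$ gives $|X(t)-y(t)|\le C\epsilon_j$. There $\Sigma(t)=0$, so $|\Sigma^\circ(t)|\le C\epsilon_j$, and \eqref{eq:linY} gives $|Y_t-y(t)|\le C\epsilon_j$. Since $h_j$ is small and $\beta<1/2+\gamma$,
\[
|X(t)-Y_t|\le C\epsilon_j\le\alpha(t)^\beta,\qquad T_j\le t\le T_{j+1}.
\]
If also $X(T_{j+1})\in K$, then $Y_{T_{j+1}}\in K'$ and $|\zeta_{j+1}|\le Ch_j^\gamma\le1$, so $\A_{j+1}^+$ holds. The event $\A_0^+$ holds whenever $X_m\in K$. By induction, on $\Omega_*$ the last display holds in every window with $T_j<\tau_K$. Hence
\begin{equation}\label{eq:sepY}
\PP(\Sep(Y))\le C\mathsf S.
\end{equation}

\subsection{Completion of the proof}

The control is bounded, so Girsanov's theorem applies on each finite interval. It shows that $Y$ is obtained by applying the strong solution map of \eqref{eq:sde} to $(X_m+a,\widetilde B)$. Relative entropy decreases under measurable maps, so \eqref{eq:entropy} and \eqref{eq:sepY} give \eqref{eq:mainKL}. To undo the cutoff, apply the solution map of the original coefficients to the same pair.

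Given $\F_m$, couple $\widetilde B$ maximally with a Brownian motion $B$. Then $B$ is independent of $\F_m$. Pinsker's inequality and \eqref{eq:entropy} give $\PP(B\ne\widetilde B)\le C\sqrt{\mathsf S}$. Where the two paths agree, $Z=Y$ for all time, so \eqref{eq:main} follows from \eqref{eq:sepY}.

The constructed data $(X_0,\xi,R)$ have their original law. Sampling the other variables from their conditional law given these data realizes the coupling on an extension of the original probability space. \qed

\section{Proof of necessity}\label{app:necessity}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Identify $\R^2$ with $\mathbb C$. On $1/2\le|z|\le2$, put
\[
b(z)=z\lambda(z),\qquad\lambda=g+\mathrm i(1-g),\qquad g=1-|z|,
\]
and extend $b$ smoothly with compact support. Take $\sigma=\epsilon I$ and $X_0=1$, and let $\xi_n$ be uniform on $\{\pm1\pm\mathrm i\}$. As complex numbers, $\E\xi_n=\E\xi_n^2=0$. On the annulus $||z|-1|\le1/10$,
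\[
|X_{n+1}|-1=(|X_n|-1)(1-\alpha_n|X_n|)+O(\epsilon\alpha_n+\alpha_n^2).
\]
The iterates therefore stay in this annulus if $\epsilon$ and $\bar\alpha$ are small.

Define a bounded phase increment by $\Phi(z,z')=\operatorname{Im}[(1+\mathrm i)\operatorname{Log}(z'/z)]$ if $z\neq0$ and $|z'/z-1|\le1/2$, and by $\Phi=0$ otherwise. We have
\[
\operatorname{Im}[(1+\mathrm i)\lambda]=1,\qquad-\operatorname{Im}[(1+\mathrm i)\lambda^2]=1-4g+2g^2,
\]
and the second quantity is at least $3/5$ when $|g|\le1/10$. Expanding the logarithm shows that $\Phi(X_n,X_{n+1})$ has conditional variance $O(\alpha_n^2)$ and, for small $\bar\alpha$, conditional mean at least $\alpha_n+\alpha_n^2/4$. Put $A_n=\sum_{k<n}\alpha_k^2$, which tends to infinity. The martingale strong law gives
\begin{equation}\label{eq:phaseX}
\liminf_nA_n^{-1}\sum_{k<n}\{\Phi(X_k,X_{k+1})-\alpha_k\}\ge1/4\quad\text{almost surely}.
\end{equation}

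Now suppose that $Z_{t_n}=z$ with $||z|-1|\le1/5$. On the disc of radius $1/5$ about $z$, the function $\Phi(z,\cdot)$ is harmonic and has derivative $1$ along $b$. The diffusion leaves this disc before $t_{n+1}$ with probability $O(\alpha_n^3)$. By It\^o's formula, $\Phi(Z_{t_n},Z_{t_{n+1}})$ has conditional mean $\alpha_n+O(\alpha_n^3)$ and conditional variance $O(\alpha_n^2)$. Apply the strong law in the filtration of $Z$, retaining only the steps that start in this wider annulus. For small $\bar\alpha$, almost surely on the event that $Z_{t_n}$ eventually stays there,
\begin{equation}\label{eq:phaseZ}
\limsup_nA_n^{-1}\sum_{k<n}\{\Phi(Z_{t_k},Z_{t_{k+1}})-\alpha_k\}\le C\bar\alpha\le1/8,
\end{equation}
where the sum begins once $Z$ is defined.

Statements \eqref{eq:phaseX} and \eqref{eq:phaseZ} concern the marginal laws, so both hold under every coupling. Suppose that $|X_n-Z_{t_n}|\le1/10$ for all large $n$. Then $Z_{t_n}$ eventually stays in the wider annulus, and for large $k$
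\[
\Phi(Z_{t_k},Z_{t_{k+1}})-\Phi(X_k,X_{k+1})=\Phi(X_{k+1},Z_{t_{k+1}})-\Phi(X_k,Z_{t_k}),
\]
because all four ratios are within $1/2$ of $1$. The right-hand side telescopes, so the sums in \eqref{eq:phaseX} and \eqref{eq:phaseZ} differ by a bounded amount. This contradicts $A_n\to\infty$, except on a null event.
\end{proof}

\end{document}
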